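# Generic well-posedness for nonmonotone systems of mixed quasivariational inequalities over Hilbert balls: two blocks versus three

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study affine systems of finitely many mixed quasivariational inequalities in separable Hilbert spaces. The constraint sets are balls whose centers move by a bounded linear map $M$ with $\mathrm{Id}-M$ invertible. No monotonicity, compactness or Fredholm condition is imposed on the operator. Suppose that at most two of the spaces are infinite-dimensional. We prove that every such system is solvable for an open dense set of right-hand sides, on which the solution set either is compact and satisfies an error bound, or contains an infinite-dimensional manifold. On this set, well-posedness is equivalent to uniqueness of the solution. The number two is sharp. We construct a system over three fixed balls which is ill-posed for every right-hand side in a nonempty open set, although it is uniquely solvable on a dense subset of that set.

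*Keywords:* Well-posedness, system of mixed quasivariational inequalities, nonmonotone operator, generic solvability, semi-Fredholm operator, error bound.

*2020 MSC:* 49J40, 49K40, 47A53, 90C31.

## 1. Introduction

A problem is well-posed in the sense of Tykhonov [17] when it has exactly one solution and all approximating solution sequences converge to it. The notion originated in minimization and was later adapted to variational inequalities [7, 13], Nash equilibria [14], quasivariational inequalities [12] and quasivariational inclusions [18]. A recurring question is whether existence and uniqueness alone force well-posedness.

Ceng, Liou, Yao, Yao and Lo [3] addressed this question for the following system: find $(x,y)\in S(x,y)\times T(x,y)$ such that
$$
\begin{cases}
0\in G(p,x,y,u)+f(p,x,y)-f(p,u,y), & \forall u\in S(x,y),\\
0\in F(p,y,x,v)+g(p,x,y)-g(p,x,v), & \forall v\in T(x,y).
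\end{cases}
$$
Their metric characterizations require $S$ and $T$ to be compact-valued. Their equivalence between well-posedness and unique solvability [3, Theorem 3.10] requires both spaces to be finite-dimensional. These hypotheses exclude even two affine inequalities over two Hilbert balls. There the equivalence can indeed fail, and so can existence (Remark 3.11). It is natural to ask whether such failures are exceptional.

The known genericity principles use additional structure. Those of Stegall [16] and of Gaumont, Kamburova and Revalski [8] concern minimization and supinf problems. Kenderov's theorem [10] needs monotonicity, Smale's theorem [15] needs a Fredholm map, and the results of Drusvyatskiy, Ioffe and Lewis [5] are finite-dimensional. Nonmonotone affine inequalities over a ball have recently been shown to be efficiently solvable [1], again in finite dimensions.

In this paper we answer the question for affine systems over linearly moving balls, with an arbitrary bounded operator. The answer depends on the number of infinite-dimensional blocks.

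If there are at most two, as in the format of [3], then every system is solvable for an open dense set of right-hand sides. On that set it is well-posed exactly when its solution is unique (Theorems 3.7–3.9). Only the right-hand side is perturbed. The existence result also allows smooth compact nonlinear terms, and so does the equivalence under a condition on kernels. With three infinite-dimensional blocks, the equivalence can fail on a dense subset of an open set (Theorem 4.1). It is restored, for any number of blocks, if the operator is perturbed as well (Theorem 4.3).

The threshold arises because each ball contributes one Lagrange multiplier, and $|\lambda|^{-2}$ is locally integrable in $\mathbf R^k$ only for $k\ge3$. The same integral governs condensation in the spherical model of Berlin and Kac [2]. Our main tool, Proposition 3.4, uses its divergence to exclude all multipliers at which the operator fails to be lower semi-Fredholm. The idea of a small measure with a large potential on a prescribed set goes back to Evans [6]. Our existence proof also uses classical path following [4, 11].

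## 2. Preliminaries

Let $H_1,\dots,H_k$ be nonzero separable real Hilbert spaces, and let $H=H_1\oplus\cdots\oplus H_k$. We write $E_i$ for the orthogonal projection onto $H_i$ and $x_i=E_ix$. Let $B_i$ be the closed unit ball of $H_i$, and let $B=B_1\times\cdots\times B_k$. Smooth means $C^\infty$. For nonempty sets $U,V$, put $e(U,V)=\sup_{u\in U}d(u,V)$.

**Definition 2.1.** A bounded operator $L$ between Hilbert spaces with closed range is said to be

(i) *upper semi-Fredholm* if $\dim\ker L<\infty$;

(ii) *lower semi-Fredholm* if $\operatorname{codim}\operatorname{ran}L<\infty$;

(iii) *Fredholm* if both conditions hold.

In these cases, $\operatorname{ind}L=\dim\ker L-\operatorname{codim}\operatorname{ran}L$.

**Lemma 2.2** (see [9, Chapter IV]).

(i) *Each of these classes is open and stable under compact perturbations. The index is locally constant and is unchanged by compact perturbations.*

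(ii) *$L$ is lower semi-Fredholm if and only if $L^*$ is upper semi-Fredholm. If $L$ is not upper semi-Fredholm and $\eta>0$, then every closed subspace of finite codimension contains an infinite-dimensional closed subspace on which $L$ has norm at most $\eta$.*

(iii) *If $L$ has closed range and $Lz_n\to0$, then $d(z_n,\ker L)\to0$.*

**Lemma 2.3** ([15]). *A smooth map from a second countable Hilbert manifold into $H$ whose derivatives are all Fredholm has a residual set of regular values.*

**Lemma 2.4** (submersion theorem). *Let $\Phi$ be a smooth map between open subsets of Hilbert spaces, with $D\Phi(\bar z)$ onto. There is $c>0$ such that, for $z$ near $\bar z$ and $y$ near $\Phi(\bar z)$,*
$$d(z,\Phi^{-1}(y))\le c\|\Phi(z)-y\|.$$
*Near $\bar z$, these fibers are nonempty smooth submanifolds modeled on $\ker D\Phi(\bar z)$.*

A nonlinear map is *compact* if it sends bounded sets to relatively compact sets. The derivatives of a smooth compact map are compact operators.

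## 3. Well-posedness for systems with at most two infinite-dimensional blocks

Let $M$ be a bounded operator on $H$, and put $C_i(x)=(Mx)_i+B_i$. Let $G_i:H\to H_i$ and $f_i:H\to\mathbf R$. We write $(u,x_{-i})$ for the point $x$ with $x_i$ replaced by $u$. For $p\in H$, consider the following system.

$(\mathrm{SMQVI})_p$: find $x\in H$ such that, for $i=1,\dots,k$, we have $x_i\in C_i(x)$ and
$$
\langle G_i(x)-p_i,u-x_i\rangle+f_i(u,x_{-i})-f_i(x)\ge0,\qquad\forall u\in C_i(x).\tag{3.1}
$$
Its solution set is denoted by $S_p$. The following assumptions are in force throughout.

**(H1)** $\mathrm{Id}-M$ is invertible. Each $f_i$ is convex and differentiable in its $i$-th variable, and $\nabla_if_i$ is Lipschitz on bounded sets.

**(H2)** The map $F$ with components $F_i=(G_i+\nabla_if_i)\circ(\mathrm{Id}-M)^{-1}$ has the form $F=A+K$. Here $A$ is a bounded linear operator, and $K$ is smooth, compact and Lipschitz on bounded sets.

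We call the system *affine* if $K$ is constant. After translating $p$, we may then assume $K=0$.

For $\delta,\varepsilon\ge0$, the *approximating solution set* $\Omega_p(\delta,\varepsilon)$ consists of the points $x$ with $x_i\in C_i(x)$ for all $i$ which satisfy (3.1) with $0$ replaced by $-\varepsilon$ and with $p$ replaced by some $p'$, where $\|p'-p\|\le\delta$.

**Definition 3.1.** A sequence $x_n\in\Omega_p(\delta_n,\varepsilon_n)$ with $\delta_n,\varepsilon_n\to0$ is an *approximating solution sequence*.

(i) $(\mathrm{SMQVI})_p$ is *well-posed* if it has a unique solution and every such sequence converges to it.

(ii) It is *well-posed in the generalized sense* if $S_p\ne\emptyset$ and every such sequence has a subsequence converging to a point of $S_p$.

(iii) A solution $x\in S_p$ is *stable* if it has a neighborhood which, for all $p'$ near $p$, contains exactly one point of $S_{p'}$, and this point depends smoothly on $p'$.

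**Remark 3.2.** For $k=2$, this is the system of [3] with the real multivalued maps $\langle G_i(x)-p_i,x_i-u\rangle+[0,\infty)$ and perturbation directions $\hat e=\bar e=-1$. We use the usual approximating solutions, for which the auxiliary point in [3, Definition 3.1] is the approximating point itself.

Let $V_p$ be the set of $w\in B$ such that $\langle F(w)-p,v-w\rangle\ge0$ for all $v\in B$.

**Proposition 3.3.** *We have $S_p=(\mathrm{Id}-M)^{-1}V_p$. Moreover, there is $c>0$ such that, for every $x\in\Omega_p(\delta,\varepsilon)$, there exist $p''\in H$ and $v\in V_{p''}$ with*
$$\|p''-p\|\le\delta+c\sqrt\varepsilon,\qquad\|(\mathrm{Id}-M)x-v\|\le c\sqrt\varepsilon .$$

*Proof.* Let $p'$ correspond to $x$, and put $w=(\mathrm{Id}-M)x\in B$. The points of $C_i(x)$ are $u=x_i+v_i-w_i$ with $v_i\in B_i$. All the points $(u,x_{-i})$ lie in a fixed ball, on which the maps $\nabla_if_i$ have a common Lipschitz constant $\ell>0$. Hence
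$$\langle F_i(w)-p_i',v_i-w_i\rangle+\tfrac\ell2\|v_i-w_i\|^2\ge-\varepsilon,\qquad\forall v_i\in B_i.$$
Take $v$ to be the projection of $w-(F(w)-p')/\ell$ onto $B$. The inner product is then at most $-\ell\|v_i-w_i\|^2$, so $\|v_i-w_i\|^2\le2\varepsilon/\ell$. By the projection inequality, $v\in V_{p''}$ for
$$p''=p'+\ell(w-v)+F(v)-F(w).$$
This proves the estimates. Taking $\delta=\varepsilon=0$ gives $(\mathrm{Id}-M)S_p\subseteq V_p$. The reverse inclusion follows from convexity. $\square$

For $\lambda\in\mathbf R^k$, put
$$L(\lambda)=A+\sum_i\lambda_iE_i,\qquad\Psi(w,\lambda)=L(\lambda)w+K(w).$$
A point $w\in B$ belongs to $V_p$ if and only if there is $\lambda\in\mathbf R^k_+$ with $\Psi(w,\lambda)=p$ and $\lambda_i(1-\|w_i\|)=0$ for all $i$. We then call $(w,\lambda)$ a *pair for $p$*. Necessarily,
$$\lambda_i=\langle p_i-F_i(w),w_i\rangle.\tag{3.2}$$

For $I\subseteq J\subseteq\{1,\dots,k\}$, let $W_{I,J}$ be the manifold of all $(w,\lambda)\in B\times\mathbf R^k_+$ with
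$$\{i:\lambda_i>0\}=I,\qquad\{i:\|w_i\|=1\}=J.$$
A pair in $W_{I,J}$ is *regular* if $\Psi|_{W_{I,J}}$ is a submersion there. Equivalently, the map
$$\Phi_{I,J}(w,\lambda)=\big(\Psi(w,\lambda),(\|w_i\|^2)_{i\in J},(\lambda_i)_{i\notin I}\big)$$
on $H\times\mathbf R^k$ is a submersion there.

Where $L(\lambda)$ is Fredholm, $\Psi|_{W_{I,J}}$ is Fredholm of index $\operatorname{ind}L(\lambda)-|J\setminus I|$. By Lemma 2.3, there is a residual set $R_1\subseteq H$ such that, for $p\in R_1$, every pair for $p$ with $L(\lambda)$ Fredholm is regular.

Let $P_\infty$ be the interior of the set of $p$ for which $V_p$ contains an infinite-dimensional smooth submanifold of $H$. By (3.2), the multiplier is a smooth function of $w$ on each fiber of $\Psi|_{W_{I,I}}$. Lemma 2.4 therefore gives
$$
\Psi(w,\lambda)\in P_\infty\ \text{ if }D(\Psi|_{W_{I,I}})(w,\lambda)\text{ is onto with infinite-dimensional kernel.}\tag{3.3}
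$$

The next proposition is the source of the restriction to two blocks. If $k=1$, we read $E_2=0$.

**Proposition 3.4.** *Let $\Sigma\subseteq\mathbf R^2$ and $D\subseteq H$ be compact. Assume that $L_0(\lambda)=A+\lambda_1E_1+\lambda_2E_2$ is not lower semi-Fredholm for any $\lambda\in\Sigma$. Then*
$$Z=\bigcup_{\lambda\in\Sigma}L_0(\lambda)B+D$$
*is closed and nowhere dense.*

*Proof.* The set is closed because $B$ is weakly compact. Assume that it is nonempty, and fix $p\in H$ and $\theta>0$. We shall find $p'\notin Z$ with $\|p'-p\|=\theta$.

Choose an integer $r$ with $\Sigma\subseteq[1-r,r-1]^2$. For $n\ge1$, let $g_1,\dots,g_N$ be the points of $n^{-1}\mathbf Z^2\cap[-r,r]^2$, so that $N\le9r^2n^2$. Let $t_a$ be a point of $\Sigma$ nearest to $g_a$. Then
$$|\lambda-t_a|\le2|\lambda-g_a|,\qquad\forall\lambda\in\Sigma.$$
Choose a finite-dimensional subspace $Y$ with $e(p-D,Y)\le\theta/(2\sqrt N)$.

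By Lemma 2.2(ii), we can successively choose unit vectors $u_1,\dots,u_N$ such that

(a) $\|L_0(t_a)^*u_a\|\le1/n$;

(b) $u_a$ is orthogonal to $Y$, to $u_b$, and to $L_0(\lambda)L_0(\lambda)^*u_b$, for all $b<a$ and all $\lambda\in\mathbf R^2$.

Indeed, (b) imposes only finitely many linear conditions, since $L_0(\lambda)L_0(\lambda)^*$ is a polynomial in $\lambda$. Put
$$p'=p+\frac{\theta}{\sqrt N}\sum_{a=1}^Nu_a .$$

Suppose that $p'=L_0(\lambda)w+d$ with $\lambda\in\Sigma$, $w\in B$ and $d\in D$. The vectors $v_a=L_0(\lambda)^*u_a$ are mutually orthogonal, and
$$\|v_a\|\le2|\lambda-g_a|+\frac1n,\qquad\langle w,v_a\rangle=\langle p'-d,u_a\rangle\ge\frac{\theta}{2\sqrt N}.$$
Fix a grid point nearest to $\lambda$. For $1\le j\le n$, there are $8j$ grid points at distance $j/n$ from it in the maximum norm. For each of them $\|v_a\|\le7j/n$. Bessel's inequality yields
$$
k\ge\|w\|^2\ge\sum_a\frac{\langle w,v_a\rangle^2}{\|v_a\|^2}\ge\frac{\theta^2}{4N}\sum_{j=1}^n\frac{8n^2}{49j}\ge\frac{2\theta^2}{441r^2}\log n.
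$$
Thus $p'\notin Z$ when $n$ is large. $\square$

**Proposition 3.5.** *Assume that at most two of the spaces $H_i$ are infinite-dimensional. For each $\tau>0$, there is an open dense set $P(\tau)\subseteq H$ with the following property. Let $p\in P(\tau)$, $w_n\in B$, $\lambda_n\in[0,\tau]^k$ and $\Psi(w_n,\lambda_n)\to p$. Then, along a subsequence,*

(i) *$\lambda_n\to\lambda$ and $w_n\rightharpoonup w$;*

(ii) *$L(\lambda)$ and all the $L(\lambda_n)$ are lower semi-Fredholm of the same index;*

(iii) *if this index is finite, then $w_n\to w$.*

*Proof.* We may assume that $H_i$ is finite-dimensional for $i\ge3$. Let $\Sigma$ be the set of points of $[0,\tau]^2$ at which $L_0$ is not lower semi-Fredholm. Let $D$ be the closure of
$$\Big\{K(w)+\sum_{i\ge3}\lambda_iw_i:\ w\in B,\ \lambda\in[0,\tau]^k\Big\}.$$
Put $P(\tau)=H\setminus Z$, with $Z$ as in Proposition 3.4.

Pass to a subsequence for which (i) holds and $K(w_n)\to d$. Then $L(\lambda)w_n\to p-d=L(\lambda)w$. Since $p\notin Z$, the operator $L(\lambda)$ is lower semi-Fredholm, and (ii) follows from Lemma 2.2(i). Applying Lemma 2.2(iii) to the weakly null sequence $w_n-w$ gives (iii). $\square$

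Lemma 2.3 does not apply to maps of index $+\infty$. For affine systems, the following proposition takes its place.

**Proposition 3.6.** *Assume that $K=0$. There is a residual set $R_2\subseteq H$ with the following property. Let $p\in R_2$, $\lambda\in\mathbf R_+^k$ and $I=\{i:\lambda_i>0\}$. Assume that*

(i) *$L(\lambda)$ is lower semi-Fredholm of index $+\infty$;*

(ii) *$L(\lambda)w_n\to p$ for some $w_n\in B$ with $\|E_iw_n\|=1$ for all $i\in I$.*

*Then $p\in\operatorname{cl}P_\infty$.*

*Proof.* If $L(\mu_0)$ is lower semi-Fredholm, then the restriction of $L(\mu)$ to $(\ker L(\mu_0))^\perp$ is Fredholm for $\mu$ near $\mu_0$. Hence the set of all such $\mu_0$ is covered by countably many open sets $U$, each with a closed subspace $X_U$ such that $L(\mu):X_U\to H$ is Fredholm for $\mu\in U$. Fix an orthonormal basis $(e_m)$ of $H$, and put $X_{U,m}=X_U+\operatorname{span}\{e_1,\dots,e_m\}$.

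For index sets $I_0\subseteq I$, consider the points $(y,\mu)\in X_{U,m}\times U$ such that

- $\mu_i=0$ for $i\notin I$, and $\|y_i\|=1$ for $i\in I_0$;
- the functionals $\langle y_i,\cdot\rangle$, $i\in I_0$, are linearly independent on $X_{U,m}$.

These points form a manifold on which $(y,\mu)\mapsto L(\mu)y$ is Fredholm. Let $R_2$ be the set of common regular values of all these countably many maps.

Now let $p,\lambda,I,w_n$ be as in the statement. Write $L=L(\lambda)$ and $N=\ker L$, and put
$$I_0=\{i\in I:\dim E_iN<\infty\},\qquad N_0=\{\xi\in N:\xi_i=0\text{ for }i\in I_0\}.$$
Then $N_0$ has finite codimension in $N$. For $y\in H$ and $J\subseteq I$, define $T_J(y):H\times\mathbf R^I\to H\times\mathbf R^J$ by
$$T_J(y)(\xi,\nu)=\Big(L\xi+\sum_{i\in I}\nu_iy_i,\ (\langle y_i,\xi\rangle)_{i\in J}\Big).$$

We first find $y$ for which $T_{I_0}(y)$ is onto. We may assume $w_n\rightharpoonup w$, so that $Lw=p$. By Lemma 2.2(iii), $w_n-w$ differs by a null sequence from its projection onto $N$, which is weakly null. Thus $E_iw_n\to w_i$ and $\|w_i\|=1$ for $i\in I_0$.

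Take $U\ni\lambda$. The subspace $X_U+N=L^{-1}(LX_U)$ has finite codimension, and hence so does $X_U+N_0$. The latter is the range of a bounded operator, so it is closed. For large $m$, therefore, $X_{U,m}+N_0=H$, and the functionals $\langle w_i,\cdot\rangle$, $i\in I_0$, are independent on $X_{U,m}$. Choose $y\in X_{U,m}$ with $w-y\in N_0$. Then $Ly=p$, and $y_i=w_i$ for $i\in I_0$. Since $p\in R_2$, the operator $T_{I_0}(y)$ is onto.

For $i\in I\setminus I_0$, the space $E_iN_0$ is infinite-dimensional. We can therefore perturb these components of $y$, one after another, so that the functionals $\langle y_i,\cdot\rangle$, $i\in I\setminus I_0$, become independent on $N_0$, while $T_{I_0}(y)$ stays onto. As $T_{I_0}(y)$ vanishes on $N_0\times\{0\}$, the operator $T_I(y)$ is now onto.

Given $y'\in H$, put $T(s)=T_I(y+s(y'-y))$. Then $T(s)T(s)^*=Q_0+sQ_1+s^2Q_2$, where $Q_0$ is invertible and $Q_1,Q_2$ have finite rank. The polynomial
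$$\det\big(\mathrm{Id}+Q_0^{-1}(sQ_1+s^2Q_2)\big)$$
equals $1$ at $s=0$. Hence $T(s)$ is onto for all but finitely many $s$. It follows that $T_I$ is onto at a dense set of points of $H$.

Surjectivity of $T_I$ is preserved when the blocks of its argument are multiplied by nonzero scalars. Consequently there are $\tilde w_n$ with $\tilde w_n-w_n\to0$, $(\tilde w_n,\lambda)\in W_{I,I}$ and $T_I(\tilde w_n)$ onto. At $(\tilde w_n,\lambda)$, the derivative of $\Psi|_{W_{I,I}}$ is onto, and its kernel contains a subspace of finite codimension in $N\times\{0\}$. By (3.3), $L\tilde w_n\in P_\infty$. Since $L\tilde w_n\to p$, the proof is complete. $\square$

**Theorem 3.7.** *Assume that (H1) and (H2) hold and that at most two of the spaces $H_i$ are infinite-dimensional. Then the set of $p$ for which $(\mathrm{SMQVI})_p$ has a stable solution is open and dense in $H$.*

*Proof.* Openness follows from the definition. To prove density, fix $\rho>0$ and put $\beta=\rho+\sup_B\|F\|$. Choose $s_0$ larger than both $\|A\|$ and the Lipschitz constant of $F$ on $B$. For $s>0$ and $w\in\operatorname{int}B$, put
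$$\mu_i(s,w)=\frac{s}{1-\|w_i\|^2},\qquad\Theta(s,w)=\Psi(w,\mu(s,w)).$$
Let $O$ be the open set of $(s,w)$ at which $L(\mu(s,w))$ is Fredholm of index zero. Since $D_w\Theta$ is a compact perturbation of $L(\mu)$, the map $\Theta|_O$ is Fredholm of index one. Let $p\in R_1\cap P(s_0+\beta)$ be a regular value of $\Theta|_O$ with $\|p\|<\rho$. Such points are dense in this ball. Put
$$\Gamma=\{(s,w)\in O:\ s\le s_0,\ \Theta(s,w)=p\}.$$

The map $b(w)=(w_i/(1-\|w_i\|^2))_i$ is a bijection from $\operatorname{int}B$ onto $H$ with $Db\ge\mathrm{Id}$. Hence $w\mapsto b^{-1}((p-F(w))/s_0)$ is a contraction of $B$, and $\Theta(s_0,w)=p$ has exactly one solution. At that solution $L(\mu)$ and $D_w\Theta$ are coercive, hence invertible. Thus $\Gamma$ is a one-dimensional manifold with exactly one boundary point, and so it is not compact.

On $\Gamma$ we have
$$\mu_i=s+\mu_i\|w_i\|^2=s+\langle p_i-F_i(w),w_i\rangle\le s_0+\beta .$$
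Take a sequence $(s_n,w_n)\in\Gamma$ with no cluster point in $\Gamma$. By Proposition 3.5, we may assume that $s_n\to s$, $w_n\to w$ and $\mu(s_n,w_n)\to\lambda$, where $L(\lambda)$ is Fredholm of index zero. In the limit, $\Psi(w,\lambda)=p$ and $\lambda_i(1-\|w_i\|^2)=s$. If $s>0$, then $(s,w)\in\Gamma$, contrary to our choice. Hence $s=0$, and $(w,\lambda)$ is a pair for $p$.

This pair is regular because $p\in R_1$. If it lies in $W_{I,J}$, then $\Psi|_{W_{I,J}}$ has index $-|J\setminus I|$ there. Thus $I=J$, and this map is a local diffeomorphism. By (3.2), every solution near $w$ for a right-hand side near $p$ gives a nearby pair in $W_{I,I}$. Therefore $(\mathrm{Id}-M)^{-1}w$ is stable. $\square$

**Theorem 3.8.** *Assume that (H1) and (H2) hold and that*

(i) *at most two of the spaces $H_i$ are infinite-dimensional;*

(ii) *the system is affine, or $\dim\ker L(\lambda)<\infty$ for all $\lambda\in\mathbf R_+^k$.*

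*Then there is an open dense set $P\subseteq H$ such that, for every $p\in P$, the system has a stable solution and exactly one of the following holds:*

(a) *$S_p$ is compact, and there is $c_p>0$ such that*
$$e(\Omega_p(\delta,\varepsilon),S_p)\le c_p(\delta+\sqrt\varepsilon)$$
*for all sufficiently small $\delta,\varepsilon\ge0$;*

(b) *$S_p$ contains an infinite-dimensional smooth submanifold of $H$.*

*Under the kernel condition in (ii), $P$ can be chosen so that (a) always holds.*

*Proof.* Fix $\rho$ and $\beta$ as before, and let $P_0=\{p\in P(\beta):\|p\|<\rho\}$. By (3.2), the multipliers for points of $P_0$ lie in $[0,\beta]^k$. Let $P_1$ be the open set of $p\in P_0$ which have a neighborhood where no pair has $L(\lambda)$ lower semi-Fredholm of index $+\infty$. Proposition 3.5 gives the following property:

$(\ast)$ if $p_n\to p\in P_1$, then any sequence of pairs for $p_n$ has a subsequence converging to a pair for $p$.

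In particular, $V_p$ is compact for $p\in P_1$, and $L(\lambda)$ is Fredholm at each of its pairs.

Let $P_2$ be the set of $p\in P_1$ all of whose pairs are regular. It contains $P_1\cap R_1$, so it is dense in $P_1$. A pair close to a given pair in $W_{I,J}$ lies in some $W_{I',J'}$ with $I\subseteq I'\subseteq J'\subseteq J$. The components of $\Phi_{I',J'}$ are among those of $\Phi_{I,J}$. Hence pairs close to a regular pair are regular, and $(\ast)$ shows that $P_2$ is open.

Let $p\in P_2$ with $V_p\neq\emptyset$. We claim that, for some $c$,
$$d(w',V_p)\le c\|p'-p\|\quad\text{for all }p'\text{ near }p\text{ and all }w'\in V_{p'}.\tag{3.4}$$
Otherwise there are pairs $(w_n,\lambda_n)$ for $p_n\to p$ with $d(w_n,V_p)>n\|p_n-p\|$. By $(\ast)$, we may assume that they converge to a pair in some $W_{I,J}$. Apply Lemma 2.4 to $\Phi_{I,J}$. It allows us to move $(w_n,\lambda_n)$ by $O(\|p_n-p\|)$ so that $\Psi$ takes the value $p$, while the other components of $\Phi_{I,J}$ are unchanged.

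For large $n$, the new point is a pair for $p$. Indeed, a block in $I$ has norm one and a positive multiplier. A block outside $J$ has norm less than one and multiplier zero. For the remaining blocks, neither the norm nor the multiplier has changed. This contradiction proves (3.4), and Proposition 3.3 now gives (a).

Under the kernel condition, $P_1=P_0$. In the affine case, take $K=0$ and let $p\in(P_0\setminus P_1)\cap R_2$. There are pairs $(w_n,\lambda_n)$ for $p_n\to p$ with $\operatorname{ind}L(\lambda_n)=+\infty$. By Proposition 3.5, we may assume that $\lambda_n\to\lambda$, where $L(\lambda)$ is lower semi-Fredholm of index $+\infty$. Also $L(\lambda)w_n\to p$, and $\|E_iw_n\|=1$ for large $n$ whenever $\lambda_i>0$. Proposition 3.6 gives $p\in\operatorname{cl}P_\infty$.

Thus the open set $P_2\cup P_\infty$ is dense in the ball of radius $\rho$. Under the kernel condition, $P_2$ alone is dense there. Take the union over $\rho$ and intersect it with the set of Theorem 3.7. The alternatives exclude each other because a compact set contains no infinite-dimensional submanifold of $H$. $\square$

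**Theorem 3.9.** *Assume that all the conditions of Theorem 3.8 hold. For every $p$ in the open dense set $P$,*

(i) *$(\mathrm{SMQVI})_p$ is well-posed if and only if it has a unique solution;*

(ii) *$(\mathrm{SMQVI})_p$ is well-posed in the generalized sense if and only if $S_p$ is compact.*

*Proof.* If $S_p$ is compact, then (a) holds, so $d(x_n,S_p)\to0$ for every approximating solution sequence. This proves sufficiency in both statements. Necessity in (i) is part of the definition. Necessity in (ii) holds because every sequence in $S_p$ is an approximating solution sequence. $\square$

Taking $k=2$, $M=0$ and $G_i=0$ gives a result on games.

**Corollary 3.10.** *Let $f_1,f_2$ be continuous polynomials of degree at most two on $H_1\times H_2$, with $f_i$ convex in $x_i$. For an open dense set of $p$, the game in which player $i$ minimizes $f_i(x)-\langle p_i,x_i\rangle$ over $B_i$ has a stable Nash equilibrium. For such $p$, if the equilibrium is unique, then the $\varepsilon$-equilibria lie within $O(\sqrt\varepsilon)$ of it as $\varepsilon\to0$.*

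**Remark 3.11.**

(a) Theorem 3.9 is an infinite-dimensional counterpart of [3, Theorems 3.10 and 3.11] for the present class of systems. Here existence is a conclusion.

(b) Exceptional right-hand sides occur already for $k=1$, $M=0$, $f_1=0$ and $F=A$, where $(Aw)(t)=-tw(t)$. On $L^2[1,2]$ with $p=0$, the only solution is $0$, but unit functions concentrating at a point form an approximating solution sequence. On $L^2[0,1]$ with $p(t)=(1-t)/2$, there is no solution. Indeed, $p(t)/(\lambda-t)$ is not in $L^2$ for $0\le\lambda<1$, and it has norm at most $1/2$ for $\lambda\ge1$.

(c) Alternative (b) cannot be omitted. It holds for all small $p$ when $F=A$ is onto and has infinite-dimensional kernel.

## 4. Well-posedness for systems with three or more infinite-dimensional blocks

We now show that condition (i) of Theorem 3.8 is sharp, even when both parts of condition (ii) hold.

**Theorem 4.1.** *Let $k=3$, and let $H_1,H_2,H_3$ be infinite-dimensional. There exist a system with $M=0$, $f_i=0$ and $F=A$, and a nonempty open set $W\subseteq H$, such that*

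(i) *$L(\lambda)$ is injective for every $\lambda$, and no $S_p$ contains a manifold of dimension greater than three;*

(ii) *for every $p\in W$, we have $S_p\ne\emptyset$ and $e(\Omega_p(\delta,\varepsilon),S_p)\ge1$ whenever $\delta+\varepsilon>0$;*

(iii) *the solution is unique for a dense set of $p\in W$.*

*In particular, for no $p\in W$ is the system well-posed, even in the generalized sense.*

*Proof.* **Step 1. The operator.** Let $\mathbf H$ be the quaternions, with units $\mathbf i,\mathbf j,\mathbf k$. For $d\in\mathbf R^3$, let the matrix
$$
T(d)=\begin{pmatrix}d_1+2\mathbf i&\mathbf j&\mathbf k\\-1&d_2+\mathbf k&0\\-1&0&d_3-\mathbf j\end{pmatrix}
$$
act on $\mathbf H^3$ from the left. Put $a_j=d_j^2/(1+d_j^2)$. Eliminating the second and third unknowns leaves the coefficient
$$s(d)=d_1+(a_2+a_3)\mathbf i+\frac{d_2}{1+d_2^2}\,\mathbf j+\frac{d_3}{1+d_3^2}\,\mathbf k .$$
It satisfies
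$$\frac{|d|^2}{1+|d|^2}\le|s(d)|^2=d_1^2+a_2+a_3+2a_2a_3\le2|d|^2.\tag{4.1}$$
Hence $T(d)$ is invertible for $d\ne0$, with $\|T(d)^{-1}\|\le c(1+|d|^{-1})$. The three entries of $T(d)^{-1}(1,0,0)^\top$ have squared moduli
$$|s(d)|^{-2}(1,\ 1-a_2,\ 1-a_3).\tag{4.2}$$
Also, $T(0)v=0$ for $v=(1,-\mathbf k,\mathbf j)^\top$.

For $l=1,2,3$, let $D_l$ be the real diagonal matrix with entry $2$ in position $l$ and $1$ elsewhere. An integer $n\ge1$ has *type* $l$ if $n\equiv l\pmod3$. For such $n$, put $T_n(d)=D_lT(d)D_l^{-1}$.

Let $Q\subseteq\mathbf R^3$ be the closed ball with center $(2,2,2)$ and radius $1/10$. Identify each $H_i$ with the real Hilbert space $\bigoplus_{n\ge1}L^2(Q;\mathbf H)$. A point of $H$ is then a sequence $(x^n)$ of functions $x^n\in L^2(Q;\mathbf H^3)$. Define $(Ax)^n(t)=T_n(-t)x^n(t)$. Then
$$(L(\lambda)x)^n(t)=T_n(\lambda-t)x^n(t).$$
The matrix is singular only at $t=\lambda$, so $L(\lambda)$ is injective. Therefore (3.2) defines a continuous injection of $S_p$ into $\mathbf R^3$. Invariance of domain gives (i).

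**Step 2. The solutions.** Define $x(p,\lambda)$ almost everywhere by
$$x^n(p,\lambda)(t)=T_n(\lambda-t)^{-1}p^n(t).$$
Let $r(p,\lambda)\in[0,\infty]^3$ be the vector of squared norms of its three blocks. By Fatou's lemma, each $r_i$ is lower semicontinuous in $(p,\lambda)$. Since the dimension is three,
$$\sup_{\mu\in\mathbf R^3}\int_Q(1+|\mu-t|^{-1})^2\,dt<\infty.\tag{4.3}$$
Fubini's theorem gives $\int_Q\|x(p,\lambda)\|^2d\lambda\le c\|p\|^2$. Hence there is $\rho>0$ such that, for $\|p\|<\rho$,

- $\|x(p,\lambda)\|\le1/2$ for some $\lambda\in Q$;
- $\|x(p,\lambda)\|<1$ whenever $d(\lambda,Q)\ge1$.

By the second property, a multiplier with a zero coordinate must be $0$. Writing $\mathbf 1=(1,1,1)$, we obtain, for $\|p\|<\rho$,
$$S_p=\{x(p,0)\}\cup\{x(p,\lambda):\lambda\in(0,\infty)^3,\ r(p,\lambda)=\mathbf 1\}.\tag{4.4}$$

**Step 3. Ill-posedness.** Let $\|p\|<\rho$. Choose $\lambda\in Q$ such that $x=x(p,\lambda)$ has norm at most $1/2$. The squared moduli of the entries of $D_1v,D_2v,D_3v$ are
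$$\kappa_1=(4,1,1),\qquad\kappa_2=(1,4,1),\qquad\kappa_3=(1,1,4).$$
We have $\mathbf 1-r(p,\lambda)=\sum_l\alpha_l\kappa_l$, where
$$\alpha_l=\tfrac13\big(\tfrac12-\|x_l\|^2+\tfrac16\|x\|^2\big)>0 .$$
Fix $\eta>0$. Let $\chi\in L^2(Q)$ be a bounded real function of norm one, supported within distance $\eta$ of $\lambda$. Define $z_m\in H$ by $z_m^{3m+l}=\sqrt{\alpha_l}\,\chi D_lv$ for $l=1,2,3$, with all other summands zero. Then
$$z_m\rightharpoonup0,\qquad\|E_iz_m\|^2=1-\|x_i\|^2,\qquad\|L(\lambda)z_m\|\le\sqrt3\,\eta.$$
Normalize each block of $x+z_m$ to obtain $y_m$. Then $y_m-x-z_m\to0$, and $(y_m,\lambda)$ is a pair for $L(\lambda)y_m$. For large $m$, it follows that $y_m\in\Omega_p(2\eta,0)\cap\Omega_p(0,4\eta)$.

By (4.3) and the Cauchy–Schwarz inequality,
$$\sup_{x'\in S_p}|\langle x',z_m\rangle|\le c\|\chi\|_\infty\sum_{l=1}^3\|p^{3m+l}\|\to0 .$$
On the other hand, $\langle y_m,z_m\rangle-\|z_m\|^2\to0$. Thus
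$$\liminf_m d(y_m,S_p)\ge(3-\|x\|^2)^{1/2}>1.$$
Since $\eta$ is arbitrary, (ii) holds for all $\|p\|<\rho$.

**Step 4. Choice of $W$.** For a real function $g\in L^2(Q)$, let $p[l,g]$ denote the function $gD_l(1,0,0)^\top$ placed in one summand of type $l$. Contributions of distinct summands to $r$ add. By (4.2), the contribution of $p[l,g]$ is
$$\int_QD_l^2(1,1-a_2,1-a_3)^\top\,\frac{g(t)^2}{|s(d)|^2}\,dt,\qquad d=\lambda-t.\tag{4.5}$$
For $l=1$, by (4.1), its first coordinate is at least
$$2\int_Q\frac{g(t)^2}{|\lambda-t|^2}\,dt.\tag{4.6}$$

Spread $g^2$ uniformly over a thin shell along $\partial Q$, with fixed total mass less than $\rho^2/4$. The integral of $|\lambda-t|^{-2}$ over a sphere through $\lambda$ diverges. Hence (4.6) tends to infinity as the shell becomes thinner, and by symmetry it does so uniformly for $\lambda\in\partial Q$. We thus obtain $p_*=p[1,g]$ with $\|p_*\|<\rho$ and $r_1(p_*,\cdot)>1$ on $\partial Q$.

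By lower semicontinuity, there are $\gamma\in(0,1/10)$ and an open ball $W\subseteq\{\|p\|<\rho\}$ about $p_*$ such that $r_1(p,\lambda)>1$ whenever $p\in W$ and $d(\lambda,\partial Q)\le\gamma$.

For $d(\lambda,Q)\ge\gamma$, the operators $L(\lambda)^{-1}$ are uniformly bounded. Shrink $W$ so that $\|x(p,\lambda)-x(p_*,\lambda)\|<1/4$ for these $\lambda$ and all $p\in W$. By (4.5), the first block of $x(p_*,\lambda)$ has at least twice the norm of the second. Therefore $r(p,\lambda)\neq\mathbf 1$ for these $\lambda$.

Consequently there is a compact set $Q'\subseteq\operatorname{int}Q$ which, for every $p\in W$, contains all solutions $\lambda$ of $r(p,\lambda)=\mathbf 1$.

**Step 5. Density of unique solvability.** Let $p_0\in W$ have finitely many nonzero summands, each smooth with compact support in $\operatorname{int}Q$. Such points are dense in $W$. The function $r(p_0,\cdot)$ is smooth, since it is a finite sum of convolutions of locally integrable kernels with test functions. Put
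$$\pi(r)=(r_1-4r_2,\ r_1-4r_3),\qquad\varphi(\lambda)=\pi(r(p_0,\lambda)-\mathbf 1).$$
For $l=1,2,3$, the images under $\pi$ of the vector in (4.5) are, respectively,
$$(4a_2,4a_3),\qquad(16a_2-15,\ 4a_3-3),\qquad(4a_2-3,\ 16a_3-15).$$

Fix a nonzero test function $g$ in $\operatorname{int}Q$. Add $\sqrt{\tau_2}\,p[2,g]+\sqrt{\tau_3}\,p[3,g]$ to $p_0$, in unused summands. For $\lambda,t\in Q$ we have $a_j\le1/25$. Hence the derivative of the resulting $\varphi$ with respect to $(\tau_2,\tau_3)$ is strictly diagonally dominant, and so invertible, on $\operatorname{int}Q$. By the parametric form of Sard's theorem, an arbitrarily small addition of this kind makes $0$ a regular value of $\varphi$ on $\operatorname{int}Q$. We assume that it has been made.

The unwanted multipliers lie on the curve $\varphi=0$. We shall raise $r_1$ above $1$ along this curve, allowing for the displacement of the curve caused by the perturbation.

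By regularity and compactness, there is $c_0>0$ such that
$$d(\lambda,\tilde\varphi^{-1}(0))\le c_0|\tilde\varphi(\lambda)|\tag{4.7}$$
whenever $\tilde\varphi$ is sufficiently $C^1$-close to $\varphi$ on $Q$, $\lambda\in Q'$, and $|\tilde\varphi(\lambda)|$ is sufficiently small. Put $\eta=(c_0+2)^{-2}$. Let $\zeta\ge0$ be continuous, compactly supported in $\operatorname{int}Q$, and equal to $1$ near $Q'$. Let $\nu_0$ be arc length on $\varphi^{-1}(0)$, weighted by $\zeta$.

By (4.1), the kernel
$$h(d)=4(a_2,a_3)/|s(d)|^2$$
is bounded, and it is continuous away from $0$. Since $\nu_0$ has no atoms, $h*\nu_0$ is continuous. Choose a smooth map $\psi:\mathbf R^3\to\mathbf R^2$ with $|\psi-h*\nu_0|<\eta$ on $Q'$.

For small $\theta>0$, let $\Gamma_\theta$ be the zero set of $\varphi+\theta\psi$, and let $\nu_\theta$ be arc length on $\Gamma_\theta$, weighted by $\zeta$. By the implicit function theorem, these curves converge in $C^1$ near $\operatorname{supp}\zeta$ as $\theta\to0$. Hence $\nu_\theta\to\nu_0$ weakly.

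Let $\sigma_\theta$ be the convolution of $\nu_\theta$ with the uniform probability density on the ball of radius $\theta^2$. For small $\theta$, it is a bounded function supported in $Q$, and $\sigma_\theta\,dt\to\nu_0$ weakly. Whenever $\lambda_\theta\to\lambda$, we have $h*\sigma_\theta(\lambda_\theta)\to h*\nu_0(\lambda)$, because $\nu_0(\{\lambda\})=0$. Thus $h*\sigma_\theta\to h*\nu_0$ uniformly on $Q'$.

Using one more unused summand, put
$$p_\theta=p_0+p[1,\sqrt{\theta\sigma_\theta}\,].$$
Then $p_\theta\to p_0$. Suppose that $\theta$ is small and $r(p_\theta,\lambda)=\mathbf 1$. By Step 4, $\lambda\in Q'$. Applying $\pi$ gives $\varphi(\lambda)+\theta\,h*\sigma_\theta(\lambda)=0$, and therefore
$$|\varphi(\lambda)+\theta\psi(\lambda)|\le2\eta\theta.$$
By (4.7), some point of $\Gamma_\theta$ lies within $2c_0\eta\theta$ of $\lambda$. From that point $\Gamma_\theta$ contains an arc of length $3\eta\theta$ on which $\zeta=1$. After convolution, the mass of this arc lies within
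$$(2c_0+3)\eta\theta+\theta^2\le2(c_0+2)\eta\theta$$
of $\lambda$. Now (4.6) gives
$$r_1(p_\theta,\lambda)\ge\frac{2\theta\cdot3\eta\theta}{4(c_0+2)^2\eta^2\theta^2}=\frac32,$$
a contradiction. By (4.4), $S_{p_\theta}$ is a singleton for all small $\theta$. This proves (iii). $\square$

**Theorem 4.2.** *For nonzero separable Hilbert spaces $H_1,\dots,H_k$, the following statements are equivalent:*

(i) *at most two of the spaces are infinite-dimensional;*

(ii) *for every affine system satisfying (H1) and (H2), the set of $p$ for which it is uniquely solvable but not well-posed is nowhere dense;*

(iii) *every such system with $L(\lambda)$ injective for all $\lambda\in\mathbf R_+^k$ is well-posed in the generalized sense for a dense set of $p$.*

*Proof.* By Theorems 3.8 and 3.9, (i) implies (ii) and (iii). If (i) fails, place the system of Theorem 4.1 on three infinite-dimensional blocks, and put $F_i(w)=w_i$ on the others. The additional inequalities are uncoupled and uniquely solvable, so both (ii) and (iii) fail. $\square$

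Finally, we allow a bounded linear operator to be added to $(G_i)_i$. Thus $A$ varies in the space $\mathcal L(H)$ of bounded operators, while $M$, the $f_i$ and $K$ stay fixed.

**Theorem 4.3.** *Assume that (H1) and (H2) hold, with $k$ and the dimensions arbitrary. For an open dense set of $(A,p)\in\mathcal L(H)\times H$, the system is well-posed if and only if it has a unique solution.*

*Proof.* Let $\mathcal N$ be the closed set of operators that are not upper semi-Fredholm. Let $\mathcal G$ be the open set of $(A,p)$ for which there is $\eta>0$ such that $d(L(\lambda),\mathcal N)\ge\eta$ for all pairs of all data in a neighborhood of $(A,p)$.

Let $(A,p)\in\mathcal G$, and let $(w_n,\lambda_n)$ be pairs for $p_n\to p$. Along a subsequence, $\lambda_n\to\lambda$ and $K(w_n)$ converges. Then $L(\lambda)$ is upper semi-Fredholm and $L(\lambda)w_n$ converges. Hence a further subsequence of $(w_n)$ converges to a point of $V_p$. By Proposition 3.3, unique solvability implies well-posedness on $\mathcal G$.

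Now let $(A,p)\notin\mathcal G$. After arbitrarily small changes of the data, there is a pair $(w,\lambda)$ with $L(\lambda)\in\mathcal N$. Slightly shrinking the blocks whose multiplier is zero, and adjusting $p$, we may assume that $(w,\lambda)\in W_{I,I}$.

The operator $T=L(\lambda)+DK(w)$ belongs to $\mathcal N$. Given $\eta>0$, Lemma 2.2(ii) provides an infinite-dimensional closed subspace $N$, orthogonal to all the $w_i$, with $\|T|_N\|\le\eta$. Let $E$ be the orthogonal projection onto $N$. Let $U:N\to H$ be a surjection of norm one with infinite-dimensional kernel. Replace $A$ by $A+(\eta U-T)E$, a change of norm at most $2\eta$.

Then $(w,\lambda)$ is still a pair for $p$, and the derivative of $\Psi|_{W_{I,I}}$ on $N\times\{0\}$ is $\eta U$. By the implicit function theorem, all nearby data have infinitely many solutions, and the equivalence holds trivially for them. The union of $\mathcal G$ with these open sets is dense. $\square$

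**Remark 4.4.**

(a) Theorem 3.9 holds for every operator $A$ in the affine case, whereas Theorem 4.3 holds only for generic ones. The difference matters for games, since a perturbation of $p$ preserves the game structure and a general perturbation of $A$ does not.

(b) In Theorem 4.1, ill-posedness holds on all of $W$. Unique solvability is proved on a dense subset of $W$, which we do not claim to be residual.

(c) The positive results use the fact that each constraint set is a translated ball. We make no claim for arbitrary bounded closed convex sets.

## References

[1] I. Anagnostides, I. Panageas, J. Yan, *On the role of geometry in solving variational inequalities*, arXiv:2611.04151, (2026).

[2] T. H. Berlin, M. Kac, *The spherical model of a ferromagnet*, Phys. Rev., **86** (1952), 821–835.

[3] L.-C. Ceng, Y.-C. Liou, J.-C. Yao, Y. Yao, C.-H. Lo, *Well-posedness for systems of generalized mixed quasivariational inclusion problems and optimization problems with constraints*, J. Nonlinear Sci. Appl., **10** (2017), doi:10.22436/jnsa.010.10.23.

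[4] S.-N. Chow, J. Mallet-Paret, J. A. Yorke, *Finding zeroes of maps: homotopy methods that are constructive with probability one*, Math. Comp., **32** (1978), 887–899.

[5] D. Drusvyatskiy, A. D. Ioffe, A. S. Lewis, *Generic minimizing behavior in semialgebraic optimization*, SIAM J. Optim., **26** (2016), 513–534.

[6] G. C. Evans, *Potentials and positively infinite singularities of harmonic functions*, Monatsh. Math. Phys., **43** (1936), 419–424.

[7] Y.-P. Fang, N.-J. Huang, J.-C. Yao, *Well-posedness of mixed variational inequalities, inclusion problems and fixed-point problems*, J. Global Optim., **41** (2008), 117–133.

[8] D. Gaumont, D. Kamburova, J. P. Revalski, *Generic variational principles for supinf problems with constraints*, arXiv:2609.28289, (2026).

[9] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed., Springer, Berlin, (1976).

[10] P. S. Kenderov, *Monotone operators in Asplund spaces*, C. R. Acad. Bulgare Sci., **30** (1977), 963–964.

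[11] M. Kojima, N. Megiddo, T. Noma, *Homotopy continuation methods for nonlinear complementarity problems*, Math. Oper. Res., **16** (1991), 754–774.

[12] M. B. Lignola, *Well-posedness and L-well-posedness for quasivariational inequalities*, J. Optim. Theory Appl., **128** (2006), 119–138.

[13] R. Lucchetti, F. Patrone, *A characterization of Tykhonov well-posedness for minimum problems with applications to variational inequalities*, Numer. Funct. Anal. Optim., **3** (1981), 461–476.

[14] M. Margiocco, F. Patrone, L. Pusillo Chicco, *A new approach to Tikhonov well-posedness for Nash equilibria*, Optimization, **40** (1997), 385–400.

[15] S. Smale, *An infinite dimensional version of Sard's theorem*, Amer. J. Math., **87** (1965), 861–866.

[16] C. Stegall, *Optimization of functions on certain subsets of Banach spaces*, Math. Ann., **236** (1978), 171–176.

[17] A. N. Tikhonov, *On the stability of the functional optimization problem*, USSR Comput. Math. Math. Phys., **6** (1966), 28–33.

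[18] S.-H. Wang, N.-J. Huang, D. O'Regan, *Well-posedness for generalized quasi-variational inclusion problems and for optimization problems with constraints*, J. Global Optim., **55** (2013), 189–208.
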